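\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\L}{\Lambda}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Id}{Id}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{conditionR}{Condition (R$_\beta$)}
\newtheorem*{conditionE}{Condition (E$_\beta$)}
\numberwithin{equation}{section}

\begin{document}
\title{Occurrence and avoidance of the Lavrentiev gap for convex multiple integrals with state constraints}
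\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(y):=\int_\Omega\L(Dy)\Psi(x,y)\,dx$, where $\L\ge0$ is real valued and convex, $\Psi$ is continuous and positive, and $y$ must take its values in a set $\cS\subset\R^n$. When $\Omega$ is an interval, a theorem of Mariconda rules out the Lavrentiev gap for every $\cS$ and every growth of $\L$. We study how much of this survives on domains of dimension $d\ge2$, for maps in $W^{1,p}$ with $p>d$ and for $\L$ of growth at most $q\ge p$.

If $\cS$ is a smooth submanifold and $2/p-1/q\le 1/d$, there is no gap. This holds without boundary conditions on bounded convex domains and, for doubling $\L$, with Lipschitz Dirichlet data on bounded Lipschitz domains. The inequality cannot be improved for any smooth $\cS$ of dimension at least $d$ whose second fundamental form is injective on symmetric tensors at one point, such as the Veronese surface ($d=2$) or $SO(3)$ ($d=2,3$). Whenever it fails we construct an analytic, uniformly convex, doubling $\L$ for which the Lavrentiev phenomenon occurs on the ball. In the class of $C^{1,\beta}$ neighbourhood retracts the optimal condition is $1/p-1/q\le\beta(1/d-1/p)$. In particular, for any $q>p>d$, a suitable $C^1$ graph creates the phenomenon.
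\end{abstract}

\noindent\textbf{Keywords.} Lavrentiev gap, state constraint, convex integrand, $(p,q)$-growth, manifold valued maps, monotonicity formula.

\noindent\emph{Mathematics Subject Classification:} 49J45, 49N60, 46E35.

\section{Introduction}
This paper concerns the \emph{energy}
\begin{equation}\label{eq:F}
F(y)=\int_\Omega\L(Dy(x))\,\Psi(x,y(x))\,dx,\qquad \Omega\subset\R^d,
\end{equation}
of maps $y\in W^{1,p}(\Omega;\R^n)$ whose values lie in a prescribed set $\cS$, the \emph{state constraint}. The function $\L\ge 0$ is real valued and convex, and $\Psi$ is continuous and positive. The \emph{Lavrentiev gap} occurs at $y$ when admissible Lipschitz maps cannot approximate $y$ in norm and in energy. The \emph{Lavrentiev phenomenon} occurs when they do not even approach the infimum of $F$.

For $d=1$ the phenomenon may occur for general Lagrangians, as in Mani\`a's example \cite{Mania}. Alberti and Serra Cassano \cite{ASC} excluded the gap for locally bounded autonomous ones. Developing the reparametrization method of Cellina, Ferriero and Marchini \cite{CFM}, Mariconda \cite[\S3]{M} excluded it under state constraints for a large class of products $\L(s,y,y')\Psi(s,y)$. This class contains \eqref{eq:F}. Thus, for $d=1$, the energy \eqref{eq:F} has no gap, \emph{whatever the set $\cS$ and the growth of $\L$}.

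For $d\ge2$ and $p>d$, fast growth and smooth constraints are each harmless in the absence of the other.
\begin{itemize}
\item \emph{No constraint.} For convex vectorial integrands with $p$-growth from below, $p>d-1$, and sufficiently regular boundary data, Koch, Ruf and Sch\"affner \cite{KRS} exclude the gap with essentially no bound from above. In the scalar case, Bousquet \cite{B} excludes it for autonomous Lagrangians $L(y,Dy)$ that are continuous, and convex in $Dy$.
\item \emph{Standard growth.} If $\L(\xi)=|\xi|^p$ and $\cS$ is a compact smooth manifold, one mollifies and projects onto $\cS$, following Schoen and Uhlenbeck \cite{SU}.
\end{itemize}
The counterexamples for constrained maps that we know of have other causes. That of Hardt and Lin \cite{HL} has $p<d$ and uses discontinuous maps. That of Haj\l asz and Schikorra \cite{HS} has $p=d$ and a singular target. Those of Antonini, De Filippis and Pacchiano Camacho \cite{ADP}, whose work on manifold valued maps with non standard growth is the closest to our setting, rest on a degenerate coefficient depending on $x$.

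Suppose then that $p>d\ge2$, so that admissible maps are continuous, and that $\L(\xi)\le C(1+|\xi|^q)$. The result of \cite{M} suggests three questions.
\begin{enumerate}
\item Does it extend to multiple integrals, at least if $p$ is large and $q$ is close to $p$?
\item If not, for which $p$ and $q$ does the regularity of $\cS$ restore it?
\item Is a failure confined to specially designed sets $\cS$?
\end{enumerate}
The answers depend on the inequality
\begin{equation}\label{eq:threshold}
\frac1p-\frac1q\le\beta\Big(\frac1d-\frac1p\Big),\qquad 0<\beta\le1 .
\end{equation}
Theorem~\ref{thm:no} shows that \eqref{eq:threshold} excludes the gap when $\cS$ is a $C^{1,\beta}$ neighbourhood retract. As in \cite{M}, the hypotheses depend on the boundary conditions. On a convex domain with no boundary condition nothing more is needed. To preserve Lipschitz Dirichlet data we assume that $\L(\lambda Dy)$ is integrable for some $\lambda>1$, which is automatic for doubling $\L$.

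Our main result, Theorem~\ref{thm:yes}, gives a counterexample whenever \eqref{eq:threshold} fails. It has $\Psi\equiv1$, an analytic and uniformly convex $\L$, and a ball as domain. This settles Question 2 for these classes of constraints. Taking $\beta$ small gives a negative answer to Question 1 for all $q>p>d$.

The answer to Question 3 is also negative. For $\beta=1$, \eqref{eq:threshold} means that
\[
p\ge 2d\qquad\text{or}\qquad q\le\frac{dp}{2d-p}.
\]
This is the exact range for \emph{each} smooth submanifold of dimension at least $d$ that has a free point in the sense of Definition~\ref{def:free} (Corollary~\ref{coro:iff}). Such submanifolds are generic in high codimension, and they include the order parameter space of nematic liquid crystals and the rotation group. Round spheres of dimension at least 2 have no free point, and for them we obtain only the sufficient condition.

Two classical ideas enter the proofs. In Theorem~\ref{thm:no} we control the error made in the method of \cite{SU} by a commutator estimate of the type of Constantin, E and Titi \cite{CET}. In Theorem~\ref{thm:yes} we test the divergence of a tensor field against the position vector, as in the monotonicity formula for stationary varifolds \cite[\S17]{Simon}. The new point is the choice of the tensor. The curvature of $\cS$ makes a quadratic expression $u\otimes u$ in the tangential coordinates a \emph{linear} function of the state, up to higher order terms. A convex function of $Dy$ can therefore penalize a nonlinear system of equations for $u$. Our system forbids $u$ to vanish faster than a prescribed power, while the boundary datum forces $u$ to vanish somewhere.

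\section{Notation and Basic assumptions}
\subsection{Basic Assumptions}
\begin{basicass} The following conditions are in force unless we state otherwise.
\begin{itemize}
\item $d\ge2$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain.
\item $d<p<+\infty$ and $p\le q\le+\infty$.
\item $\L:\R^{n\times d}\to[0,+\infty[$ is convex. If $q<+\infty$, then $\L(\xi)\le C(1+|\xi|^q)$. If $q=+\infty$, no bound from above is imposed.
\item $\Psi:\overline\Omega\times\R^n\to\,]0,+\infty[$ is continuous.
\end{itemize}
\end{basicass}
No growth from below is assumed. We call $\L$ \textbf{doubling} if $\L(2\xi)\le C(1+\L(\xi))$ for all $\xi$. Maps in $W^{1,p}(\Omega;\R^n)$ are identified with their continuous representatives on $\overline\Omega$. In particular $F(y)<+\infty$ if and only if $\L(Dy)\in L^1(\Omega)$.

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or matrix, or the Lebesgue measure of a set. We put $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$.
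\item $B_r(x_0)$ is the open ball of $\R^d$ with centre $x_0$ and radius $r$, and $B_r:=B_r(0)$.
\item The divergence of a matrix field is $(\dv T)_i:=\sum_j\partial_jT_{ij}$.
\item The Morrey exponents of $p$ and $q$ are
\[
\mu:=1-\frac dp,\qquad \sigma:=1-\frac dq .
\]
Thus $|f(x)-f(x_0)|\le Cr^\mu\|Df\|_{L^p(B_r(x_0))}$ on $\overline B_r(x_0)$, and likewise with $\sigma$ and $q$.
\item The constant $C$ may change from line to line.
\end{itemize}

\subsection{Two variational problems}
Given $\cS\subset\R^n$ and a Lipschitz map $g:\partial\Omega\to\cS$, let
\[
\Gamma^{\cS}:=\{y\in W^{1,p}(\Omega;\R^n):\,y(\overline\Omega)\subset\cS\},\qquad
\Gamma^{\cS}_g:=\{y\in\Gamma^{\cS}:\,y=g\text{ on }\partial\Omega\}.
\]
We denote by $(\mathcal P^{\cS})$ and $(\mathcal P_g^{\cS})$ the problems of minimizing $F$ on these two classes.

\subsection{Lavrentiev gap at a function and Lavrentiev phenomenon}
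We adopt the terminology of \cite{M}.
\begin{definition}
Let $\Gamma$ be one of the two classes above, and let $y\in\Gamma$ have finite energy. There is \textbf{no Lavrentiev gap} at $y$ for the corresponding problem if some sequence of Lipschitz maps $y_h\in\Gamma$ satisfies
\[
y_h\to y\ \text{ in }W^{1,p}(\Omega;\R^n),\qquad\limsup_hF(y_h)\le F(y).
\]
The \textbf{Lavrentiev phenomenon} occurs if $\inf_\Gamma F<\inf_{\Gamma\cap\Lip}F$.
\end{definition}

\subsection{Conditions on the constraint and on the exponents}
Let $0<\beta\le1$.
\begin{conditionR}
There are an open set $U\supset\cS$ and a $C^1$ map $\Pi:U\to\R^n$, with $D\Pi$ locally $\beta$-H\"older, such that $\Pi(U)=\cS$ and $\Pi(a)=a$ for all $a\in\cS$.
\end{conditionR}
\begin{conditionE}
$\sigma\le(1+\beta)\mu$.
\end{conditionE}
Condition (E$_\beta$) is just \eqref{eq:threshold}. Submanifolds will always be embedded and without boundary. A smooth one satisfies (R$_1$), by the tubular neighbourhood theorem. The graph of a $C^{1,\beta}$ map $G$ satisfies (R$_\beta$), with $\Pi(v,w):=(v,G(v))$. This applies to
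\begin{equation}\label{eq:Sbeta}
\cS_\beta:=\big\{(v,w)\in\R^d\times\R^{d\times d}:\ w=|v|^{\beta-1}\,v\otimes v\big\},
\end{equation}
because $|v|^{\beta-1}v\otimes v$ is smooth outside the origin and homogeneous of degree $1+\beta$.

The next notion comes from the theory of isometric embeddings \cite{Gromov}.
\begin{definition}[\textbf{Free point}]\label{def:free}
A point $a$ of an $m$-dimensional $C^2$ submanifold of $\R^n$ is \textbf{free} if, for a local parametrization $\Phi$ with $\Phi(0)=a$, the vectors $\partial_i\Phi(0)$ and $\partial_i\partial_j\Phi(0)$, $1\le i\le j\le m$, are linearly independent.
\end{definition}
\begin{remark}
Equivalently, the second fundamental form at $a$ is injective as a linear map on symmetric 2-tensors, so the choice of $\Phi$ is irrelevant. Free points can exist only if $n\ge m(m+3)/2$. In that case any submanifold acquires one after an arbitrarily small smooth perturbation, obtained by adding a cut-off quadratic term to $\Phi$. Having a free point is also stable under $C^2$-small perturbations.
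\end{remark}

\section{Non-occurrence and occurrence of the Lavrentiev gap/phenomenon}
\subsection{Non-occurrence of the Lavrentiev gap}
\begin{theorem}[\textbf{Non-occurrence of the gap}]\label{thm:no}
In addition to the Basic Assumptions, suppose that (R$_\beta$) and (E$_\beta$) hold for some $\beta\in\,]0,1]$. Let $y\in\Gamma^{\cS}$ with $F(y)<+\infty$.
\begin{enumerate}[leftmargin=*]
\item If $\Omega$ is convex, there is \textbf{no Lavrentiev gap} at $y$ for $(\mathcal P^{\cS})$.
\item Suppose that $y\in\Gamma_g^{\cS}$ and that
\begin{equation}\tag{I$_{y,\L}$}
\L(\lambda Dy)\in L^1(\Omega)\quad\text{for some }\lambda>1.
\end{equation}
Then there is \textbf{no Lavrentiev gap} at $y$ for $(\mathcal P_g^{\cS})$.
\end{enumerate}
In both cases the approximating sequence can be chosen so that $F(y_h)\to F(y)$.
\end{theorem}

\subsection{Occurrence of the Lavrentiev phenomenon}
The integrands of our counterexamples have the form
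\begin{equation}\label{eq:Lambda}
\L(\xi)=\langle a\xi\rangle^p+\langle A\xi\rangle^q,
\end{equation}
where $a\ge1$ and $A$ is a linear map from $\R^{n\times d}$ to a Euclidean space. They are real analytic, uniformly convex and doubling, and $|\xi|^p\le\L(\xi)\le C(1+|\xi|^q)$.

\begin{theorem}[\textbf{Occurrence of the phenomenon}]\label{thm:yes}
Let $\Omega=B_1$, $\Psi\equiv1$, $2\le d<p<q<+\infty$ and $0<\beta\le1$. Suppose that (E$_\beta$) \emph{fails}, and that one of the following holds:
\begin{itemize}
\item[(a)] $\cS$ is the graph $\cS_\beta$ in \eqref{eq:Sbeta};
\item[(b)] $\beta=1$ and $\cS$ is a $C^3$ submanifold of dimension $m\ge d$ with a free point.
\end{itemize}
Then there are an integrand \eqref{eq:Lambda}, a $C^3$ datum $g:\partial B_1\to\cS$ and a map $y\in\Gamma^{\cS}_g$ of finite energy with the following properties.
\begin{enumerate}[leftmargin=*]
\item No $z\in\Gamma_g^{\cS}$ with $F(z)\le F(y)+1$ is locally H\"older continuous in $B_1$ with exponent $\sigma/(1+\beta)$. The \textbf{Lavrentiev phenomenon occurs} for $(\mathcal P_g^{\cS})$:
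\[
\inf_{\Gamma_g^{\cS}}F+1\le\inf_{\Gamma_g^{\cS}\cap\Lip}F<+\infty .
\]
\item If $y_h\in\Gamma^{\cS}$ are Lipschitz and $y_h\to y$ in $L^1$, then $F(y_h)\to+\infty$. In particular the \textbf{Lavrentiev gap occurs} at $y$ even for $(\mathcal P^{\cS})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constraint alone is responsible for this gap. If $\cS=\R^n$ and $\Pi$ is the identity, the term $c_\eps$ in the proof of Theorem~\ref{thm:no} vanishes, and that theorem holds without (E$_\beta$).

If $\cS$ is closed, the direct method gives a minimizer of the problem in Claim 1. No minimizer belongs to $W^{1,q}_{\rm loc}(B_1;\R^n)$, since maps in this space are locally $\sigma$-H\"older. Claim 2 is the repulsion property known from the one-dimensional examples of Ball and Mizel \cite{BM}.
\end{remark}

\begin{corollary}[\textbf{The exact range for a given constraint}]\label{coro:iff}
Let $\Omega=B_1$, let $d,p,q$ be as in the Basic Assumptions, and let $\cS$ be a smooth submanifold of dimension at least $d$ with a free point. The following are equivalent:
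\begin{enumerate}[leftmargin=*]
\item $\dfrac2p-\dfrac1q\le\dfrac1d$.
\item For all $\L,\Psi$ as in the Basic Assumptions, $(\mathcal P^{\cS})$ has no gap at any map of finite energy.
\item For all such $\L,\Psi$ with $\L$ doubling, and all Lipschitz $g:\partial B_1\to\cS$, the Lavrentiev phenomenon does not occur for $(\mathcal P_g^{\cS})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is (E$_1$). It implies the other two by Theorem~\ref{thm:no}, since for doubling $\L$ every map of finite energy satisfies (I$_{y,\L}$). If it fails, then $q>p$. We may also assume that $q<+\infty$, replacing $+\infty$ by a large finite exponent. Case (b) of Theorem~\ref{thm:yes} then contradicts the other two statements.
\end{proof}

\section{Proof of the main results}
\subsection{A fundamental Lemma}
Until \S\ref{sect:proofno} we assume that $q<+\infty$. Given $0<\gamma<\sigma$, define the linear map
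\[
\cT(w):=(d-1+\gamma)(\tr w)\Id-\gamma w,\qquad w\in\R^{d\times d}.
\]
For $u\in\R^d$ and any unit vector $\nu$ we have
\begin{equation}\label{eq:algebra}
\tr\cT(u\otimes u)=(d-1)(d+\gamma)|u|^2,\qquad
\nu\cdot\cT(u\otimes u)\nu\ge(d-1)|u|^2 .
\end{equation}
Moreover $\nabla|x|^\gamma=\gamma|x|^{\gamma-2}x$ and $\dv(|x|^{\gamma-2}x\otimes x)=(d-1+\gamma)|x|^{\gamma-2}x$. Hence
\begin{equation}\label{eq:model}
\dv\cT\big(|x|^{\gamma-2}x\otimes x\big)=0\qquad\text{for }x\ne0 .
\end{equation}
So the system $\dv\cT(u\otimes u)=0$ has a solution with $|u|^2=|x|^\gamma$. The next lemma is a stable version of the fact that a nontrivial solution cannot vanish faster.

\begin{lemma}\label{lemma:mono}
Let $0<r_1\le R$ and $\eta,\kappa\ge0$, with $\kappa R^\mu\le1/2$. Let $u:\overline B_R(x_0)\to\R^d$ be continuous and $T\in W^{1,p}(B_R(x_0);\R^{d\times d})$. Assume that $\|\dv T\|_{L^q(B_R(x_0))}\le\eta$ and that, for every $r\in[r_1,R]$,
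\begin{equation}\label{eq:close}
|T-\cT(u\otimes u)|\le\kappa r^\mu|u|^2+\eta r^\sigma\qquad\text{on }\overline B_r(x_0).
\end{equation}
Then $\Theta(r):=r^{-d-\gamma}\int_{B_r(x_0)}|u|^2\,dx$ satisfies
\[
\Theta(R)\le C\big(\Theta(r_1)+\eta R^{\sigma-\gamma}\big),\qquad C=C(d,p,q,\gamma).
\]
\end{lemma}
\begin{proof}
Assume that $x_0=0$ and put $J(r):=\int_{B_r}|u|^2$, so that $J'(r)=\int_{\partial B_r}|u|^2$. With $\nu=x/r$, the divergence theorem gives
\[
r\int_{\partial B_r}\nu\cdot T\nu=\int_{B_r}\tr T+\int_{B_r}x\cdot\dv T .
\]
By H\"older's inequality the last term is at most $r\eta|B_r|^{1-1/q}=C\eta r^{d+\sigma}$. From \eqref{eq:algebra} and \eqref{eq:close} we obtain, for $r_1\le r\le R$,
\[
(d-1-\kappa r^\mu)\,rJ'(r)\le\big((d-1)(d+\gamma)+d\kappa r^\mu\big)J(r)+C\eta r^{d+\sigma}.
\]
Since $d\ge2$, we have $d-1-\kappa r^\mu\ge1/2$. Dividing by this quantity,
\[
rJ'(r)\le(d+\gamma+C\kappa r^\mu)J(r)+C\eta r^{d+\sigma},
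\]
that is,
\[
\Theta'(r)\le C\kappa r^{\mu-1}\Theta(r)+C\eta r^{\sigma-\gamma-1}.
\]
Now $\int_0^R\kappa r^{\mu-1}\,dr\le1/(2\mu)$ and $\sigma>\gamma$, so Gronwall's lemma gives the conclusion.
\end{proof}

\begin{remark}
For $d=1$ the map $\cT$ vanishes identically, so the construction has no one-dimensional counterpart. For $d=2$ the tensor in \eqref{eq:model} is the cofactor matrix of the differential of $|x|^\gamma x$. In that case the lemma is related to the classical fact that radial stretchings are extremal for the H\"older distortion of quasiconformal maps \cite{AIM}.
\end{remark}

We shall also use two standard facts.
\begin{itemize}
\item[(F1)] A continuous map $v:\overline B_1\to\R^d$ with $v(x)\cdot x>0$ on $\partial B_1$ has a zero in $B_1$. This follows from Brouwer's theorem.
\item[(F2)] Let $\L$ be as in \eqref{eq:Lambda}. If $y_h\to y$ in $L^1(B_1)$ and $F(y_h)\not\to+\infty$, then along a subsequence $\|Dy_h\|_p$ and $\|ADy_h\|_q$ are bounded. By the compactness of Morrey's embedding, this subsequence converges uniformly to $y$.
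\end{itemize}

\subsection{Proof of Theorem~\ref{thm:yes}, case (a)}
We write maps with values in $\R^d\times\R^{d\times d}$ as $z=(v,w)$.
\begin{itemize}[leftmargin=*]
\item[\emph{i)}] \emph{Choice of $y$, $g$ and $\L$.}
Since (E$_\beta$) fails, we may fix
\[
\mu<\alpha<\frac\sigma{1+\beta},\qquad\gamma:=(1+\beta)\alpha<\sigma .
\]
Set
\[
y(x):=\big(|x|^{\alpha-1}x,\ |x|^{\gamma-2}x\otimes x\big),\qquad g:=y|_{\partial B_1}.
\]
Then $y(\R^d)\subset\cS_\beta$, and $y\in W^{1,p}_{\rm loc}(\R^d)$ because $\alpha>\mu$. Let $A_0$ be the linear map such that $A_0Dz=\dv\cT(w)$ for every $z=(v,w)$. For a small $\delta>0$, to be fixed in Step \emph{iii)}, let
\[
\L(\xi):=\langle\xi\rangle^p+\langle\delta^{-1}A_0\xi\rangle^q .
\]
By \eqref{eq:model}, $A_0Dy=0$ a.e. Thus $F(y)$ is finite and does not depend on $\delta$. The Lipschitz map $x\mapsto(x,|x|^{\beta-1}x\otimes x)$ belongs to $\Gamma_g^{\cS}$, so the infimum over Lipschitz maps is finite.

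\item[\emph{ii)}] \emph{Let $z\in W^{1,p}(B_R(x_0))$ take values in $\cS_\beta$, with $|v(x)|=O(|x-x_0|^{\sigma/(1+\beta)})$ as $x\to x_0$. Then}
\begin{equation}\label{eq:decaya}
R^{-d}\int_{B_R(x_0)}|v|^{1+\beta}\le CR^\sigma\|A_0Dz\|_{L^q(B_R(x_0))},\qquad C=C(d,p,q,\gamma).
\end{equation}
Indeed, $u:=|v|^{(\beta-1)/2}v$ is continuous, $w=u\otimes u$ and $|u|^2=|v|^{1+\beta}$. If the right-hand side of \eqref{eq:decaya} is finite, Lemma~\ref{lemma:mono} applies to $T:=\cT(w)$ with $\kappa=0$ and any $r_1\in\,]0,R]$. Since $\Theta(r_1)=O(r_1^{\sigma-\gamma})$, it is enough to let $r_1\to0$.

\item[\emph{iii)}] \emph{Proof of Claim 1.}
Suppose that $z\in\Gamma_g^{\cS}$ is locally $\sigma/(1+\beta)$-H\"older and $F(z)\le F(y)+1$. Extend $z$ by $y$ outside $B_1$. Then $z\in W^{1,p}_{\rm loc}(\R^d)$ and
\[
\|A_0Dz\|_{L^q(\R^d)}\le(F(y)+1)^{1/q}\,\delta .
\]
By (F1), $v(x_0)=0$ for some $x_0\in B_1$. The ball $B_3(x_0)$ contains $B_2\setminus B_1$, where $|v|\ge1$. Therefore \eqref{eq:decaya} with $R=3$ gives $|B_2\setminus B_1|\le C\delta$, with $C$ independent of $z$ and $\delta$. We fix $\delta$ so small that this is false. In particular, every Lipschitz map in $\Gamma^{\cS}_g$ has energy greater than $F(y)+1$.

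\item[\emph{iv)}] \emph{Proof of Claim 2.}
If the claim is false, take a subsequence $y_h=(v_h,w_h)$ as in (F2). By (F1), for large $h$ the map $v_h$ has a zero $x_h$. Since $v_h\to|x|^{\alpha-1}x$ uniformly, $x_h\to0$. Apply \eqref{eq:decaya} to $y_h$ on $B_R(x_h)$, with $R\le1/2$ fixed, and let $h\to+\infty$. We get
\[
R^\gamma\int_{B_1}|x|^\gamma\,dx\le CR^\sigma,
\]
with $C$ independent of $R$. As $\gamma<\sigma$, this is impossible for small $R$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:yes}, case (b)}
There are two additional difficulties. The constraint is quadratic only up to cubic terms, and if $m>d$ a competitor might use the extra directions to avoid the free point.
\begin{itemize}[leftmargin=*]
\item[\emph{i)}] \emph{Local coordinates.}
After a rigid motion, the free point is the origin and it has an open neighbourhood $O$ such that
\[
\cS\cap O=\{(v,G(v)):\,v\in\R^m,\ |v|<\delta_0\}.
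\]
Here $G$ is $C^3$ with bounded derivatives, $G(0)=0$ and $DG(0)=0$. The vectors $\partial_i\partial_jG(0)$, $i\le j$, are linearly independent. Hence some linear map $\ell:\R^{n-m}\to\R^{m\times m}$ sends $\frac12D^2G(0)[v,v]$ to $v\otimes v$ for all $v$. By Taylor's formula,
\begin{equation}\label{eq:cubic}
\ell(G(v))=v\otimes v+\mathcal E(v),\qquad|\mathcal E(v)|\le K|v|^3,\quad|D\mathcal E(v)|\le K|v|^2 .
\end{equation}
Shrinking $O$, we assume that $\delta_0\le1/2$ and $112K\delta_0\le1$.

We write points of $\R^n$ as
\[
z=(u,t,w)\in\R^d\times\R^{m-d}\times\R^{n-m},\qquad v=(u,t).
\]
Let $P(z)$ be the upper left $d\times d$ block of $\ell(w)$, and $Q(z)$ its upper right $d\times(m-d)$ block. Both are linear in $z$, and
\begin{equation}\label{eq:PQ}
|P(z)-u\otimes u|\le K|v|^3,\qquad|Q(z)-u\otimes t|\le K|v|^3\qquad\text{on }\cS\cap O .
\end{equation}
If $m=d$, the terms containing $t$ or $Q$ are understood to be zero.

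\item[\emph{ii)}] \emph{Choice of $y$, $g$ and $\L$.}
Since $2\mu<\sigma$, we may fix
\[
\max\{\mu,\sigma/3\}<\alpha<\sigma/2,\qquad\gamma:=2\alpha .
\]
Let $A_0$ be the linear map such that, for every map $z=(u,t,w)$,
\[
A_0Dz=\big(\dv\cT(P(z)),\ D(Q(z)),\ Dt\big).
\]
For $0<\delta<\delta_0/4$ and $x\in\overline B_4$ set
\[
v_\delta(x):=(\delta|x|^{\alpha-1}x,\,0),\qquad y:=(v_\delta,G(v_\delta)),\qquad g:=y|_{\partial B_1},
\]
and let
\[
\L(\xi):=\langle\delta^{-1}\xi\rangle^p+\langle\delta^{-3}A_0\xi\rangle^q .
\]
Along $y$ we have $t=0$. By \eqref{eq:model} and \eqref{eq:cubic}, only $\mathcal E(v_\delta)$ contributes to $A_0Dy$. Therefore
\[
|Dy|\le C\delta|x|^{\alpha-1},\qquad|A_0Dy|\le C\delta^3|x|^{3\alpha-1}.
\]
Since $\alpha>\mu$ and $3\alpha>\sigma$, it follows that
\begin{equation}\label{eq:C0}
\int_{B_4}\L(Dy)\,dx\le C_0,\qquad\text{with $C_0$ independent of }\delta .
\end{equation}
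Replacing $v_\delta(x)$ by $(\delta x,0)$ gives a Lipschitz element of $\Gamma_g^{\cS}$.

\item[\emph{iii)}] \emph{There are $C,\theta>0$, independent of $\delta$, with the following property. Let $z\in W^{1,p}(B_R(x_0))$ map $\overline B_R(x_0)$ into $\cS\cap O$. Suppose that $|u(x)|=O(|x-x_0|^{\sigma/2})$ as $x\to x_0$, and that, with norms taken on $B_R(x_0)$,
\[
R^\mu\|Dz\|_p\le\theta,\qquad\eta:=\|A_0Dz\|_q<+\infty .
\]
Then}
\begin{equation}\label{eq:decayb}
R^{-d}\int_{B_R(x_0)}|u|^2\le C\big(\eta R^\sigma+|t(x_0)|^2\big).
\end{equation}
Put $c:=t(x_0)$. Since $u(x_0)=0$, Morrey's inequality gives, on $\overline B_r(x_0)$ for $r\le R$,
\begin{equation}\label{eq:morrey}
|u|\le C\|Dz\|_p\,r^\mu,\qquad|t-c|+|Q(z)-Q(z(x_0))|\le C\eta r^\sigma .
\end{equation}
If $|u|<|c|$ on $\overline B_R(x_0)$, then \eqref{eq:decayb} is trivial. Otherwise, let $x_*$ be a point nearest to $x_0$ among those where $|u|=|c|$, and let $r_*:=|x_*-x_0|$. Then $|u|\le|c|$ on $\overline B_{r_*}(x_0)$, and $r_*=0$ exactly when $c=0$. We claim that
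\begin{equation}\label{eq:c}
|c|^2\le C\eta r_*^\sigma .
\end{equation}
If $|t(x_*)-c|\ge|c|/2$, this follows from \eqref{eq:morrey}, because $|c|\le1$. If not, then $|t(x_*)|\ge|c|/2$ and $|v(x_*)|\le3|c|$. Using \eqref{eq:PQ} at $x_*$ and at $x_0$, we find
\[
|Q(z(x_*))-Q(z(x_0))|\ge\tfrac12|c|^2-28K|c|^3\ge\tfrac14|c|^2,
\]
and \eqref{eq:c} again follows from \eqref{eq:morrey}.

Let now $r_*\le r\le R$. Since $|t-c|\le1$, estimates \eqref{eq:morrey} and \eqref{eq:c} give
\[
|t|^2\le2|c|^2+2|t-c|\le C\eta r^\sigma\qquad\text{on }\overline B_r(x_0).
\]
By \eqref{eq:PQ}, on the same ball the field $T:=\cT(P(z))$ satisfies
\[
|T-\cT(u\otimes u)|\le C(|u|^3+|t|^3)\le C\|Dz\|_p\,r^\mu|u|^2+C\eta r^\sigma .
\]
Moreover $\|\dv T\|_q\le\eta$. If $\theta$ is small enough, Lemma~\ref{lemma:mono} applies with $\kappa=C\|Dz\|_p$ and any positive $r_1\in[r_*,R]$. If $c\ne0$ we take $r_1=r_*$, for which
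\[
\Theta(r_*)\le C|c|^2r_*^{-\gamma}\le C\eta R^{\sigma-\gamma}.
\]
If $c=0$ we let $r_1\to0$, so that $\Theta(r_1)=O(r_1^{\sigma-\gamma})\to0$. In both cases $\Theta(R)\le C\eta R^{\sigma-\gamma}$, which proves \eqref{eq:decayb}.

\item[\emph{iv)}] \emph{Proof of Claim 1.}
Suppose that $z\in\Gamma_g^{\cS}$ is locally $\sigma/2$-H\"older and $F(z)\le F(y)+1$. Extend $z$ by $y$ to $\overline B_4$. The constants in this step do not depend on $z$ or $\delta$. By \eqref{eq:C0},
\[
\|Dz\|_{L^p(B_4)}\le C\delta,\qquad\|A_0Dz\|_{L^q(B_4)}\le C\delta^3 .
\]
On $\partial B_1$ we have $|z|\le C\delta$ and $t=0$. Morrey's inequality then gives $|z|\le C\delta$ and $|t|\le C\delta^3$ on $\overline B_4$. Hence, for small $\delta$, the map $z$ takes values in $\cS\cap O$ and $3^\mu\|Dz\|_p\le\theta$.

By (F1), $u(x_0)=0$ for some $x_0\in B_1$. Since $|u|\ge\delta$ on $B_2\setminus B_1\subset B_3(x_0)$, estimate \eqref{eq:decayb} with $R=3$ gives $\delta^2\le C\delta^3$. We fix $\delta$ so small that this is false.

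\item[\emph{v)}] \emph{Proof of Claim 2.}
If the claim is false, take a subsequence $y_h=(u_h,t_h,w_h)$ as in (F2). For large $h$ it takes values in $\cS\cap O$, and $u_h$ has a zero $x_h$. By uniform convergence, $x_h\to0$ and $t_h(x_h)\to0$. Let $R\le1/2$ satisfy $R^\mu\sup_h\|Dy_h\|_p\le\theta$. Applying \eqref{eq:decayb} on $B_R(x_h)$ and letting $h\to+\infty$, we get $\delta^2R^\gamma\le CR^\sigma$, with $C$ independent of $R$. This is impossible for small $R$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:no}}\label{sect:proofno}
\emph{Proof of Claim 2.}
\begin{itemize}[leftmargin=*]
\item[\emph{i)}] \emph{Extension of $y$.}
Extend $g$ to a Lipschitz map on $\R^d$, compose it with $\Pi$ on a small compact neighbourhood of $\partial\Omega$, and extend the result once more. We obtain a Lipschitz extension of $g$ to $\R^d$, still called $g$, with values in $\cS$ near $\partial\Omega$. Set $y:=g$ outside $\Omega$. Since $\L$ is locally bounded, there is a bounded open set $\Omega'\supset\overline\Omega$ such that $y$ is continuous on $\overline{\Omega'}$ and
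\begin{equation}\label{eq:ext}
y\in W^{1,p}(\Omega';\R^n),\qquad y(\overline{\Omega'})\subset\cS,\qquad\L(\lambda Dy)\in L^1(\Omega').
\end{equation}
Fix $r_0>0$ such that the closed $r_0$-neighbourhood of $y(\overline{\Omega'})$ lies in $U$. On this compact set $\Pi$ is Lipschitz, and $D\Pi$ is bounded and $\beta$-H\"older.

\item[\emph{ii)}] \emph{Definition of $y_\eps$.}
Take finitely many functions $0\le\phi_j\in C_c^\infty(\R^d)$ with $\sum_j\phi_j=1$ on $\overline\Omega$, and smooth probability densities $\rho_j$ supported in $B_1$. Since $\partial\Omega$ is locally a Lipschitz graph, they can be chosen so that, for small $\eps>0$,
\[
x-\eps h\notin\Omega\qquad\text{if }x\in\partial\Omega\cap\operatorname{supp}\phi_j,\ h\in\operatorname{supp}\rho_j .
\]
Let $\rho_{j,\eps}:=\eps^{-d}\rho_j(\cdot/\eps)$ and, on $\overline\Omega$,
\[
M_\eps f:=\sum_j\phi_j\,(\rho_{j,\eps}*f),\qquad z_\eps:=g+M_\eps(y-g).
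\]
The map $z_\eps$ is Lipschitz and equals $g$ on $\partial\Omega$. Moreover
\begin{equation}\label{eq:zy}
|z_\eps(x)-y(x)|\le\frac C{|B_\eps|}\int_{B_\eps}|y(x-h)-y(x)|\,dh+C\eps .
\end{equation}
Thus, for small $\eps$, $y_\eps:=\Pi\circ z_\eps$ is a Lipschitz element of $\Gamma_g^{\cS}$, and $y_\eps\to y$ uniformly.

We have $Dz_\eps=M_\eps(Dy)+b_\eps$, where
\[
b_\eps:=Dg-M_\eps(Dg)+\sum_j\big(\rho_{j,\eps}*(y-g)\big)\otimes\nabla\phi_j .
\]
The functions $b_\eps$ are uniformly bounded. They tend to $0$ in $L^1(\Omega)$, because $\sum_j\nabla\phi_j=0$ in $\Omega$. By the chain rule,
\begin{equation}\label{eq:Dy}
Dy_\eps=M_\eps(Dy)+e_\eps,\qquad e_\eps:=D\Pi(z_\eps)b_\eps-c_\eps,
\end{equation}
where $c_\eps:=(\Id-D\Pi(z_\eps))M_\eps(Dy)$.

\item[\emph{iii)}] \emph{For small $\eps$ we have $|c_\eps|\le C(k_\eps+\eps^\beta)$ in $\Omega$, where}
\[
k_\eps(x):=\frac1{\eps|B_\eps|}\int_{B_\eps}|y(x-h)-y(x)|^{1+\beta}\,dh .
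\]
Fix $x\in\Omega$, write $z:=z_\eps(x)$, and consider the affine map
\[
\mathcal R(a):=a-\Pi(z)-D\Pi(z)(a-z).
\]
Its linear part is $\Id-D\Pi(z)$, and $\int\nabla\rho_{j,\eps}=0$. Hence
\[
c_\eps(x)=\sum_j\phi_j(x)\int_{B_\eps}\mathcal R(y(x-h))\otimes\nabla\rho_{j,\eps}(h)\,dh .
\]
For $a=y(x-h)$ we have $|a-z|\le r_0$ and, because of the constraint, $a=\Pi(a)$. So $\mathcal R(a)$ is a Taylor remainder of $\Pi$, and $|\mathcal R(a)|\le C|a-z|^{1+\beta}$. The estimate now follows from $|\nabla\rho_{j,\eps}|\le C\eps^{-d-1}$, \eqref{eq:zy} and Jensen's inequality.

\item[\emph{iv)}] \emph{$\|k_\eps\|_{L^q(\Omega)}\to0$.}
Let
\[
\omega(\eps):=\sup\{|y(x-h)-y(x)|:\,x\in\Omega,\ |h|\le\eps\}.
\]
Morrey's inequality and the absolute continuity of the integral give
\[
\omega(\eps)\le C\eps^\mu\sup_{x\in\Omega}\|Dy\|_{L^p(B_\eps(x))}=o(\eps^\mu).
\]
If $q=+\infty$, then (E$_\beta$) reads $(1+\beta)\mu\ge1$, and $k_\eps\le\omega(\eps)^{1+\beta}/\eps\to0$.

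If $q<+\infty$, we use Jensen's inequality and the bound $\|y(\cdot-h)-y\|_{L^p(\Omega)}\le|h|\,\|Dy\|_{L^p(\Omega')}$. Since $(1+\beta)q>p$ and $p(1-\mu)=d=q(1-\sigma)$, we obtain
\[
\int_\Omega k_\eps^q\,dx\le C\eps^{p-q}\,\omega(\eps)^{(1+\beta)q-p}
=o\big(\eps^{\,q((1+\beta)\mu-\sigma)}\big).
\]
The last exponent is nonnegative by (E$_\beta$).

\item[\emph{v)}] \emph{Convergence in norm and in energy.}
By Steps \emph{ii)--iv)}, $e_\eps\to0$ in $L^q$ if $q<+\infty$. If $q=+\infty$, then $e_\eps$ is uniformly bounded and tends to $0$ in $L^p$. In both cases \eqref{eq:Dy} shows that $y_\eps\to y$ in $W^{1,p}$. Hence $\L(Dy_\eps)\to\L(Dy)$ in measure.

At each point, $M_\eps$ is an average with respect to a probability measure. By convexity,
\[
0\le\L(Dy_\eps)\le\frac1\lambda M_\eps\big(\L(\lambda Dy)\big)+\frac{\lambda-1}\lambda\,\L\Big(\frac\lambda{\lambda-1}e_\eps\Big).
\]
The first term on the right converges in $L^1(\Omega)$, by \eqref{eq:ext}. The second is at most $C(1+|e_\eps|^q)$ if $q<+\infty$, and is bounded if $q=+\infty$. Vitali's theorem gives $\L(Dy_\eps)\to\L(Dy)$ in $L^1(\Omega)$. Since $\Psi(x,y_\eps)\to\Psi(x,y)$ uniformly, $F(y_\eps)\to F(y)$.
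\end{itemize}

\noindent\emph{Proof of Claim 1.}
We first slow $y$ down, in analogy with the one end point problem in \cite{M}. Assume that $0\in\Omega$, and for $0<\tau<1$ let $y^\tau(x):=y(\tau x)$. As $\tau\to1$, $y^\tau\to y$ uniformly and in $W^{1,p}(\Omega;\R^n)$. By convexity,
\[
\L(Dy^\tau(x))\le\L(Dy(\tau x))+\L(0),
\]
and the right-hand side converges in $L^1(\Omega)$. Thus $F(y^\tau)\to F(y)$, by Vitali's theorem.

For fixed $\tau$, the map $y^\tau$ satisfies \eqref{eq:ext} with $\Omega':=\tau^{-1}\Omega\supset\overline\Omega$ and $\lambda:=1/\tau$. Repeat Steps \emph{ii)--v)} for $y^\tau$, with $g$ replaced by $0$ and disregarding boundary values. This gives Lipschitz maps in $\Gamma^{\cS}$ that converge to $y^\tau$ in norm and in energy. A diagonal argument concludes the proof.\qed

\section{Examples}
\begin{example}[\textbf{Line fields}]
Let $\cS:=\{\nu\otimes\nu:\,\nu\in\R^{m+1},\ |\nu|=1\}$, the Veronese embedding of the real projective space. Parametrize it by $\Phi(v):=\nu\otimes\nu$ with $\nu=(v,\sqrt{1-|v|^2})$. At $v=0$ we have
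\[
\partial_i\Phi=e_i\otimes e_{m+1}+e_{m+1}\otimes e_i,
\]
while the upper left $m\times m$ block of $\partial_i\partial_j\Phi$ is $e_i\otimes e_j+e_j\otimes e_i$. So $\Phi(0)$ is free, and Corollary~\ref{coro:iff} applies if $m\ge d$.

For $m=2$, $\cS$ is, up to a translation and a dilation, the set of uniaxial $Q$-tensors of fixed order used for nematic liquid crystals. For $d=2$ and $p=3$, for instance, the gap is excluded for all convex integrands of growth $q$ exactly when $q\le6$.
\end{example}

\begin{example}[\textbf{Rotations}]
Let $\cS:=SO(3)\subset\R^{3\times3}$, and let $\hat v$ be the matrix of the vector product with $v\in\R^3$. Then
\[
\Phi(v):=\exp\hat v=\Id+\hat v+\tfrac12\big(v\otimes v-|v|^2\Id\big)+O(|v|^3).
\]
The first derivatives at $0$ span the skew-symmetric matrices, and the second derivatives span the symmetric ones. So the identity is a free point. For $d=3$ and $p>3$, the exact range in Corollary~\ref{coro:iff} is $p\ge6$ or $q\le3p/(6-p)$.
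\end{example}

\begin{example}[\textbf{Constraints of class $C^1$}]
Given any $2\le d<p<q<+\infty$, condition (E$_\beta$) fails for small $\beta$. By Theorem~\ref{thm:yes}, the closed and contractible $C^1$ graph $\cS_\beta$ creates the phenomenon for a convex integrand of $(p,q)$-growth. Hence no bound $q\le q_0(p,d)$ with $q_0>p$ allows the arbitrary constraints of \cite{M} in dimension $d\ge2$, however large $p$ is.
\end{example}

\begin{example}[\textbf{An autonomous problem without constraints}]
Let $2\le d<p<q<+\infty$ and $2/p-1/q>1/d$. In case (a) with $\beta=1$ the constraint reads $w=v\otimes v$ and can be eliminated. The energy becomes
\[
\int_{B_1}\big\langle(Dv,D(v\otimes v))\big\rangle^p
+\big\langle\delta^{-1}\dv\big((d-1+\gamma)|v|^2\Id-\gamma\,v\otimes v\big)\big\rangle^q\,dx,
\]
for $v\in W^{1,p}(B_1;\R^d)$ with $v(x)=x$ on $\partial B_1$. This Lagrangian is autonomous, analytic in $(v,Dv)$, uniformly convex in $Dv$ and bounded below by $|Dv|^p$. Nevertheless the Lavrentiev phenomenon occurs. So the scalar theorem of \cite{B} fails for systems even when all maps of finite energy are continuous. Earlier autonomous vectorial examples, with Lagrangians that are not convex in the gradient, are due to Alberti and Majer \cite{AM} and to Foss, Hrusa and Mizel \cite{FHM}.
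\end{example}

\section{Further developments and questions}
\begin{remark}\phantom{A}
\begin{enumerate}[leftmargin=*]
\item Condition (E$_\beta$) enters the proof of Theorem~\ref{thm:no} only in Step \emph{iv)}. If $y\in C^{0,s}(\overline\Omega)$ with $s>1/(1+\beta)$, then $k_\eps\to0$ uniformly, and both claims hold at $y$ with no bound from above on $\L$. On the other hand, for any $0<\alpha<1/(1+\beta)$, the construction in case (a) gives a gap at a map in $C^{0,\alpha}$, if $p$ is close to $d$ and $q$ is large. For smooth constraints the critical H\"older exponent is therefore $1/2$.
\item Corollary~\ref{coro:iff} does not cover submanifolds without free points, such as round spheres, or submanifolds of dimension less than $d$. For these, (E$_1$) is sufficient, but we have not determined the exact range. Can it be read from the second fundamental form?
\item Hypothesis (I$_{y,\L}$) leaves room to increase the gradient slightly. It plays a role similar to that of the additional hypotheses needed in \cite{M} to keep both end points. We do not know whether it can be dropped from Claim 2 of Theorem~\ref{thm:no} when $\L$ is not doubling.
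\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem{AM} G. Alberti and P. Majer. Gap phenomenon for some autonomous functionals. \emph{J. Convex Anal.}, 1:31--45, 1994.
\bibitem{ASC} G. Alberti and F. Serra Cassano. Non-occurrence of gap for one-dimensional autonomous functionals. In \emph{Calculus of variations, homogenization and continuum mechanics (Marseille, 1993)}, pages 1--17. World Scientific, 1994.
\bibitem{ADP} C. A. Antonini, F. De Filippis and C. Pacchiano Camacho. On the Lavrentiev gap for manifold-valued maps. arXiv:2512.18447.
\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin. \emph{Elliptic partial differential equations and quasiconformal mappings in the plane}. Princeton University Press, 2009.
\bibitem{BM} J. M. Ball and V. J. Mizel. One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation. \emph{Arch. Rational Mech. Anal.}, 90:325--388, 1985.
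\bibitem{B} P. Bousquet. Non occurrence of the Lavrentiev gap for multidimensional autonomous problems. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 24, 2023.
\bibitem{CFM} A. Cellina, A. Ferriero and E. M. Marchini. Reparametrizations and approximate values of integrals of the calculus of variations. \emph{J. Differential Equations}, 193:374--384, 2003.
\bibitem{CET} P. Constantin, W. E and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.}, 165:207--209, 1994.
\bibitem{FHM} M. Foss, W. J. Hrusa and V. J. Mizel. The Lavrentiev gap phenomenon in nonlinear elasticity. \emph{Arch. Ration. Mech. Anal.}, 167:337--365, 2003.
\bibitem{Gromov} M. Gromov. \emph{Partial differential relations}. Springer, 1986.
\bibitem{HS} P. Haj\l asz and A. Schikorra. Lipschitz homotopy and density of Lipschitz mappings in Sobolev spaces. \emph{Ann. Acad. Sci. Fenn. Math.}, 39:593--604, 2014.
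\bibitem{HL} R. Hardt and F.-H. Lin. A remark on $H^1$ mappings. \emph{Manuscripta Math.}, 56:1--10, 1986.
\bibitem{KRS} L. Koch, M. Ruf and M. Sch\"affner. On the Lavrentiev gap for convex, vectorial integral functionals. \emph{J. Funct. Anal.}, 288:110793, 2025.
\bibitem{Mania} B. Mani\`a. Sopra un esempio di Lavrentieff. \emph{Boll. Un. Mat. Ital.}, 13:147--153, 1934.
\bibitem{M} C. Mariconda. Avoidance of the Lavrentiev gap for one-dimensional non autonomous functionals with state constraints. arXiv:2201.07222. See also \emph{Adv. Calc. Var.}, doi:10.1515/acv-2023-0096.
\bibitem{SU} R. Schoen and K. Uhlenbeck. Boundary regularity and the Dirichlet problem for harmonic maps. \emph{J. Differential Geom.}, 18:253--268, 1983.
\bibitem{Simon} L. Simon. \emph{Lectures on geometric measure theory}. Australian National University, 1983.
\end{thebibliography}
\end{document}
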